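# Graph Covers and Min-Sum as a Linear Programming Solver

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the potentials for which the min-sum algorithm solves its linear programming relaxation, that is, the minimization problem over all graph covers. We consider finite alphabets, write models so that each variable is shared by two potentials, and allow arbitrary single-variable terms. Call a potential *2-exact* if, whatever single-variable terms are added to it, an assignment that cannot be improved by changing at most two variables is optimal. If all potentials are 2-exact and the relaxation has a unique solution, then damped min-sum computes that solution from any initial messages, even when it is fractional. Conversely, from any potential that is not 2-exact we build models with a unique, integral solution on which min-sum fails, with or without damping. For 2-exact potentials we also describe the undamped algorithm. Its messages are eventually periodic up to a linear drift. When the relaxation has a unique solution, its estimates fail to settle exactly when some cover has a smaller normalized minimum than the original problem.

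## 1. Introduction

The min-sum algorithm sends the same messages on a graph as on any of its covers. The natural problem for it to solve is therefore minimization over all finite covers at once, which is the usual linear programming relaxation [2]. For a handful of combinatorial problems, min-sum finds the solution of this relaxation provided that it is unique and integral. For others, it oscillates or converges to a wrong answer even then. In this paper we identify the property of the potentials that is responsible for the difference, and we show that integrality is not needed once the messages are damped.

Our questions come from Ruozzi, Thaler, and Tatikonda [1]. They reported that non-convergent messages seem either to diverge or to oscillate periodically, and they conjectured that covers account for the oscillation. For quadratic objectives, they proved that 2-covers decide whether all covers are positive definite, and that averaging repairs periodic estimates. They suggested that conditions on covers might also govern linear programming. We obtain a discrete counterpart of each of these statements for the following class of potentials.

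**Definition 1.1.** *A function $f:\prod_e X_e\to\mathbb R\cup\{+\infty\}$ on a product of finite alphabets is* ***2-exact*** *if the following holds for all functions $u_e:X_e\to\mathbb R$. Every assignment of finite cost that does not minimize $f(z)+\sum_e u_e(z_e)$ can be strictly improved by changing at most two coordinates.*

Every function of one or two variables is 2-exact. On binary alphabets, so are valuated matroids and, more generally, $M^\natural$-convex functions [15]. So are the constraints whose feasible sets form delta-matroids [16], which include matching, cardinality, and parity constraints. The constraint that three variables be equal is not 2-exact.

We prove three results for models in which each variable is shared by two potentials.

1. If all potentials are 2-exact and the relaxation has a unique solution, then damped min-sum computes that solution, integral or not, at an explicit rate (Theorem 5.2).
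2. No other potential has this property once single-variable terms may be added and values may be deleted from alphabets. The same class is exactly the one on which undamped min-sum finds every unique integral solution (Theorem 5.3).
3. If all potentials are 2-exact, then the undamped messages are eventually periodic up to a linear drift (Theorem 6.1). If the relaxation also has a unique solution, then the estimates settle if and only if no cover improves on the original problem. For binary variables it suffices to check 2-covers (Theorem 6.2).

Convergence of undamped min-sum to a unique integral solution is known for matchings and $b$-matchings [3], [4], [5], shortest paths [6], and some packing and covering problems [8]. The papers [4], [5], [8] also show that fractional solutions obstruct convergence in their problems. Horn [12] related convergence to pseudo-codewords for single cycles and cycle codes. The closest general result is the sufficient condition of Park and Shin [9]. It asks for binary variables that each occur in at most two factors, a unique integral solution, and an exchange property relative to that solution. The theorem of Gamarnik, Shah, and Wei on flows [7] relies on convexity of the costs and is not contained in ours.

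Less is known about computing fractional solutions. For $b$-matchings, Bayati et al. [5] recover one by running min-sum on a randomly perturbed double cover. The closest precedent for our use of damping is the bargaining dynamics of [10], which is related to min-sum for matchings and is analyzed through nonexpansiveness. Gelfand, Shin, and Chertkov [11] propose an annealed, damped sum-product algorithm as a linear programming solver and leave its convergence as a conjecture. Our converse echoes Feder's observation [13] that Boolean constraints other than delta-matroids can be used to copy a variable.

## 2. Preliminaries

We first fix the model, the algorithm, and the sense in which the algorithm can be said to succeed.

### 2.1. The Min-Sum Algorithm

A *model* consists of a finite graph $G=(V,E)$ without loops, possibly with parallel edges, a finite alphabet $X_e$ for each edge, and a potential $f_a:\prod_{e\in\partial a}X_e\to\mathbb R\cup\{+\infty\}$ for each node. Here $\partial a$ is the set of edges at $a$. The objective is

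$$F(x)=\sum_{a\in V}f_a(x_{\partial a}).$$

Every factor graph can be put in this normal form [14]: a variable that occurs in $d$ factors becomes a node whose potential forces $d$ copies of it to agree.

We assume that every value is *supported*, meaning that for each $e\in\partial a$ and $s\in X_e$ there is a $z$ with $z_e=s$ and $f_a(z)<\infty$. Unsupported values can be deleted in advance.

A message $m_{a\to e}$ is a real function on $X_e$, considered up to an additive constant. If $e$ joins $a$ and $b$, we write $m_{e\to a}$ for $m_{b\to e}$. One round of min-sum is the map

$$T(m)_{a\to e}(s)=\min_{z:\,z_e=s}\Big[f_a(z)+\sum_{h\in\partial a\setminus e}m_{h\to a}(z_h)\Big].$$

For $\alpha\in(0,1]$, the algorithm is

$$m^{t+1}=(1-\alpha)m^t+\alpha T(m^t).$$

It is *undamped* if $\alpha=1$ and *damped* otherwise. The beliefs at a node $a$, and at an edge $e$ joining $a$ and $b$, are

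$$\tau_a^t(z)=f_a(z)+\sum_{h\in\partial a}m^t_{h\to a}(z_h),\qquad \tau^t_e=m^t_{a\to e}+m^t_{b\to e}.$$

We normalize $\tau_e^t$ to have minimum zero.

The numbers $m_{a\to e}(s)-m_{a\to e}(v)$ are the *gaps* of $m$, and $\|m\|$ denotes the largest of them. This is a norm on messages modulo constants, and its unit ball is a polytope.

### 2.2. Graph Covers and the Relaxation

A *$k$-cover* of $G$ is obtained by taking $k$ copies of every node and replacing every edge by a perfect matching between the copies of its ends. Copies inherit their potentials and alphabets. The *normalized cost* of an assignment on a $k$-cover is its cost divided by $k$.

The *relaxation* minimizes $\sum_a\mathbb E_{\mu_a}f_a$ over probability distributions $\mu_a$ on $\{f_a<\infty\}$. The constraint is that the two ends of each edge $e$ induce the same marginal $\mu_e$ on $X_e$.

The frequencies of local assignments on a $k$-cover form a feasible point whose value is the normalized cost. Conversely, every feasible point with entries in $\frac1k\mathbb Z$ arises in this way: distribute local assignments among the copies of $a$ according to $\mu_a$, and along each edge match copies that agree [2].

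**Definition 2.1.** *The relaxation has a* ***unique solution*** *$\mu^*$ if it is feasible and all optimal points have the same edge marginals $\mu_e^*$. The solution is* ***integral*** *if every $\mu_e^*$ is a point mass.*

A feasible relaxation has a unique solution for almost every choice of added single-variable terms.

### 2.3. Definitions of Convergence

**Example 2.2.** Let $G$ be a triangle with binary alphabets. Give each node the potential $f(z,z')=4\cdot\mathbf 1[z=z']+2z$, where $z$ is its clockwise edge.

Starting from zero, the gaps $m(1)-m(0)$ of the undamped clockwise and counterclockwise messages alternate between $(0,0)$ and $(2,-2)$. The minimizer of each $\tau_a^t$ alternates between $(0,1)$ and $(1,0)$. The minimum of $F$ is $6$, whereas the hexagon that covers $G$ has an assignment of normalized cost $3$. Each $\mu_e^*$ is uniform. With $\alpha=\frac12$, the gaps reach the fixed point $(1,-1)$, at which each $\tau_e$ is constant.

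The example suggests that a fractional solution should be read from the ties in the beliefs. We therefore use two notions of success.

**Definition 2.3.** *The estimates* ***settle*** *if each $\tau_a^t$ has a unique minimizer for all large $t$, and this minimizer does not depend on $t$.*

**Definition 2.4.** *Min-sum* ***solves the relaxation*** *if for each edge $e$ there is a set $Z_e\subseteq X_e$ such that*

- *$\tau_e^t(s)\to0$ for $s\in Z_e$, and $\liminf_t\tau_e^t(v)>0$ for $v\notin Z_e$;*
- *$\mu_e^*$ is the uniform distribution on $Z_e$.*

## 3. 2-Exact Potentials

A *variant* of a potential is obtained by adding single-variable terms and deleting values from its alphabets. Distance means Hamming distance. The *box* spanned by two assignments $p$ and $q$ is $\prod_e\{p_e,q_e\}$.

**Lemma 3.1.** *Let $f$ be 2-exact.*

1. *Every variant of $f$ is 2-exact. So is the function that equals $0$ on the minimizers of $f$ and $+\infty$ elsewhere.*
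2. *If $f$ has exactly two minimizers, then they are at distance at most two.*

*Proof.* Adding single-variable terms preserves 2-exactness by definition. Deleting a value has the same effect on improving moves as giving it a sufficiently large cost.

Next, let $u$ be a sum of single-variable terms, and let $p$ be a minimizer of $f$ that does not minimize $u$ among the minimizers of $f$. For small $\varepsilon>0$, the point $p$ does not minimize $f+\varepsilon u$, and every point that improves on it is a minimizer of $f$ with a smaller value of $u$. One such point is within distance two of $p$.

For the second statement, let $p$ and $q$ be the minimizers, and add a small cost to a value used by $p$ but not by $q$. Then $q$ is the only point that improves on $p$. □

The next lemma says that an outgoing gap responds to at most one incoming gap at a time.

**Lemma 3.2.** *Let $f$ be 2-exact, let $s\ne v$ be supported values of coordinate $e$, and put*

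$$\Phi(u)=\min_{z_e=s}\Big[f(z)+\sum_{h\ne e}u_h(z_h)\Big]-\min_{z_e=v}\Big[f(z)+\sum_{h\ne e}u_h(z_h)\Big].$$

*For $u$ outside a finite union of hyperplanes, the two minima are attained at unique points $p$ and $q$, and these differ in at most one coordinate other than $e$. Consequently $|\Phi(u)-\Phi(u')|\le\|u-u'\|$ for all $u,u'$.*

*Proof.* A tie within either minimum confines $u$ to a hyperplane. Suppose there is no tie. Delete all values of coordinate $e$ except $s$ and $v$, and add a term on $e$ that makes the two minima equal. The resulting variant has exactly the minimizers $p$ and $q$, so Lemma 3.1 applies.

Near such a $u$, the function $\Phi$ is therefore either constant or a constant plus a single gap $u_h(p_h)-u_h(q_h)$. The inequality follows by integrating along the segment from $u$ to $u'$ when both lie off the hyperplanes, and by continuity in general. □

In particular, $T$ is nonexpansive when all potentials are 2-exact.

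**Lemma 3.3.** *Let $g$ be 2-exact, with minimum $0$ and all values supported. Let $g_e(s)=\min_{z_e=s}g(z)$. Then for all $z$,*

$$g(z)\ge\tfrac12\sum_e g_e(z_e).$$

*Proof.* Let $p$ minimize $g$, so that $g_e(p_e)=0$ for all $e$. If $z$ is within distance two of $p$, then the sum has at most two nonzero terms, each at most $g(z)$. Hence $g-\frac12\sum_e g_e$ vanishes at $p$ and is nonnegative within distance two of $p$. By 2-exactness it is nonnegative everywhere. □

## 4. Graph Covers and Fractional Solutions

Suppose that the relaxation has a unique solution $\mu^*$. Let $S_e$ be the support of $\mu^*_e$, and call $e$ *fractional* if $|S_e|\ge2$.

A solvable linear program in standard form has primal and dual optima such that a primal variable is positive exactly when its dual constraint is tight [18]. In our case this gives functions $y_{a,e}$ on $X_e$, with $y_{a,e}+y_{b,e}=0$ whenever $e$ joins $a$ and $b$, and constants $\lambda_a$ and $\delta>0$, such that

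$$g_a(z):=f_a(z)+\sum_{e\in\partial a}y_{a,e}(z_e)-\lambda_a\quad\text{is $0$ on }S_a\text{ and at least }\delta\text{ elsewhere.}\tag{1}$$

Here $S_a$ is the support of $\mu_a$ for some optimal point $\mu$. A feasible point is optimal if and only if it is supported on the sets $S_a$. The projection of $S_a$ on coordinate $e$ is $S_e$.

We now show that, for 2-exact potentials, the fractional part of $\mu^*$ decomposes into single cycles. This extends Balinski's description of fractional matchings [17].

**Theorem 4.1.** *Suppose that all potentials are 2-exact and that the relaxation has a unique solution.*

1. *At each node $a$, the fractional edges split into pairs $\{e,e'\}$ with bijections $\varphi:S_e\to S_{e'}$ such that*
$$S_a=\Big\{z\in\prod_{e\in\partial a}S_e:\ z_{e'}=\varphi(z_e)\text{ for every pair}\Big\}.$$
2. *Following the pairs partitions the fractional edges into closed trails. Composing the bijections around a trail gives a permutation of $S_e$ with a single orbit, and $\mu_e^*$ is uniform on $S_e$.*
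3. *The optimal value is attained on a $k$-cover whenever $k$ is divisible by every $|S_e|$.*

*Proof.* Let $W_e$ be the space of vectors in $\mathbb R^{S_e}$ with sum zero. For $z\in S_a$, let $[z]=(\mathbf 1_{z_e})_{e\in\partial a}$. Let $U_a\subseteq\bigoplus_{e\in\partial a}W_e$ be the span of the differences $[z]-[z']$ with $z,z'\in S_a$.

*Counting dimensions.* By Lemma 3.1, the constraint $z\in S_a$ is 2-exact. Taking the distance to a fixed point of $S_a$ as the cost, we see that $S_a$ is connected by moves of length at most two. So $U_a$ has a basis in which each vector *touches*, that is, has a nonzero component on, at most two edges.

The projection $U_a\to W_e$ is onto, so at least $\dim W_e$ basis vectors touch $e$. Hence

$$2\dim U_a\ge\sum_{e\in\partial a}\dim W_e,\qquad\text{and so}\qquad\sum_a\dim U_a\ge\sum_e\dim W_e.\tag{2}$$

Consider the linear map $\bigoplus_aU_a\to\bigoplus_eW_e$ that takes, on each edge, the difference of the components at its two ends. Let $w$ lie in its kernel, and write $w_a=\sum_{z\in S_a}c_a(z)[z]$ with $\sum_z c_a(z)=0$. For small $\varepsilon$, the point $\mu+\varepsilon c$ is feasible and supported on the sets $S_a$, so it is optimal. Uniqueness gives $w=0$.

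The map is thus injective, and equality holds throughout (2). It follows that every basis vector of $U_a$ touches exactly two edges, and that the $e$-components of those touching $e$ form a basis of $W_e$. In particular:

$(*)$ A vector of $U_a$ vanishes on $e$ if and only if its expansion uses no basis vector that touches $e$.

*Finding the pairs.* Fix $a$ and a fractional edge $e\in\partial a$. For $h\in\partial a\setminus e$, let $W_{e,h}$ be the span of the $e$-components of the basis vectors that touch both $e$ and $h$. Then $W_e=\bigoplus_hW_{e,h}$.

Let $s\neq v$ lie in $S_e$. Lemma 3.2, applied to the constraint $z\in S_a$, gives $p,q\in S_a$ with $p_e=s$ and $q_e=v$ that differ in at most one other coordinate. Applying $(*)$ to $[p]-[q]$, we find that $\mathbf 1_s-\mathbf 1_v$ lies in a single summand $W_{e,h}$.

For three distinct values, the three cyclic differences are nonzero and sum to zero, so they lie in the same summand. Hence $W_e=W_{e,e'}$ for one edge $e'$. This edge is fractional, and since $W_{e',e}\neq0$, its own partner is $e$.

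The same basis vectors therefore touch $e$ and $e'$. By $(*)$, two points of $S_a$ agree on $e$ if and only if they agree on $e'$. This defines the bijection $\varphi$.

Now let $z\in S_a$ and $s\in S_e\setminus\{z_e\}$, and give the value $s$ the cost $-1$. By 2-exactness, some $z'\in S_a$ within distance two of $z$ has $z'_e=s$. It differs from $z$ on $e$ and $e'$, and so nowhere else. Thus each pair can be changed independently of the others, which proves the first statement.

*Following the trails.* Every fractional edge has one partner at each end, so these edges form closed trails. The bijections carry marginals to marginals, so $\mu_e^*$ is invariant under their composition around the trail.

Suppose this permutation had more than one orbit. Replace $\mu_e^*$ by the uniform distribution on one orbit, carry it around the trail, and at each node take the product distribution over the pairs. This is an optimal point with different edge marginals, a contradiction. So there is one orbit, and $\mu_e^*$ is uniform.

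Finally, at each node list $k$ points of $S_a$, with repetition allowed, in which every pair takes each of its values equally often. Their frequencies form an optimal point with entries in $\frac1k\mathbb Z$, which comes from a $k$-cover. □

For a trail with $\ell$ edges, the number $|S_e|$ is the same on all of them. Let $L$ be the largest value of $\ell|S_e|$ over all trails, and set $L=2$ if there are none.

## 5. Damping and the Relaxation

We keep the hypotheses of Theorem 4.1 until Section 5.1. Replace each $f_a$ by $g_a$ and each $m_{a\to e}$ by $m_{a\to e}+y_{a,e}$. This substitution commutes with the updates and changes the beliefs only by constants, so we work with the new potentials and messages. It is used only in the analysis.

We measure how strongly the messages oppose the solution by

$$D(m)=\max\{m_{a\to e}(s)-m_{a\to e}(v):\ e\in\partial a,\ s\in S_e,\ v\in X_e\}\ge0.$$

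**Lemma 5.1.** *Let $D\ge D(m)$ and $\theta=\min(D,\delta/2)$. For $s\in S_e$ and $v\ne s$, let $\Phi=T(m)_{a\to e}(s)-T(m)_{a\to e}(v)$.*

1. *If $v\notin S_e$, then $\Phi\le D-\delta$.*
2. *If $v\in S_e$, and $e'$ is the partner of $e$ at $a$, then*
$$\Phi\le\max\{m_{e'\to a}(\varphi(s))-m_{e'\to a}(\varphi(v)),\ D-\theta\}.$$

*Proof.* Let $q$ attain the minimum that defines $T(m)_{a\to e}(v)$. Among the points of $S_a$ whose $e$-coordinate is $s$, let $p$ be one nearest to $q$. Let $H=\{h\ne e:p_h\ne q_h\}$. For $c\in\mathbb R^H$ and $z$ in the box spanned by $p$ and $q$, put

$$R_c(z)=g_a(z)-\sum_{h\in H:\,z_h=q_h}c_h,\qquad\Psi(c)=\min_{z_e=s}R_c(z)-\min_{z_e=v}R_c(z),$$

where both minima are over the box. By Lemmas 3.1 and 3.2, $\Psi$ is 1-Lipschitz in the maximum norm.

Now fix $c_h=m_{h\to a}(p_h)-m_{h\to a}(q_h)$. Since $p_h\in S_h$, we have $c_h\le D$. Restricting to the box can only raise the first minimum in $\Phi$, and it preserves the second. So $\Phi\le\Psi(c)$.

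If $c'\ge c$ coordinatewise, then passing from $c$ to $c'$ lowers the second minimum by exactly $\sum_h(c_h'-c_h)$, because that minimum is attained at $q$. It lowers the first by at most this amount. Therefore

$$\Phi\le\Psi(c')\quad\text{for all }c'\ge c.\tag{3}$$

Suppose first that no point of $S_a$ in the box has $e$-coordinate $v$. This is always the case when $v\notin S_e$. Then $\Psi(0)\le-\delta$, and so $\Phi\le\Psi(D,\dots,D)\le D-\delta$. This implies both bounds.

Otherwise $v\in S_e$, $p_{e'}=\varphi(s)$, and $q_{e'}=\varphi(v)$. Every point $z$ of $S_a$ in the box agrees with $p$ on $H\setminus e'$. Indeed, if it did not, then resetting $(z_e,z_{e'})$ to $(s,\varphi(s))$ would give, by Theorem 4.1, a point of $S_a$ with $e$-coordinate $s$ that is nearer to $q$ than $p$ is.

Thus every point of the box with $z_h=q_h$ for some $h\in H\setminus e'$ has $g_a(z)\ge\delta$. Lemma 3.3, applied on the box, gives

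$$g_a(z)\ge\frac\delta2\,\big|\{h\in H\setminus e':z_h=q_h\}\big|.\tag{4}$$

Let $M=\max(c_{e'},D-\theta)$, which lies in $[0,D]$. Let $c'$ equal $M$ on $e'$ and $D$ elsewhere, and let $c''$ be obtained by subtracting $M$ from every entry of $c'$. Then $c''_{e'}=0$, and the other entries of $c''$ lie in $[0,\delta/2]$.

By (4), $R_{c''}$ is nonnegative on the box, and it vanishes at $p$. Hence $\Psi(c'')\le0$. By (3) and the Lipschitz bound, $\Phi\le\Psi(c')\le M$. □

The lemma shows that $D(T(m))\le D(m)$. Since $D$ is convex, $D_t:=D(m^t)$ is nonincreasing for every $\alpha\in(0,1]$. A maximal gap can survive only by travelling around one of the trails, and damping averages such gaps away.

**Theorem 5.2.** *Suppose that all potentials are 2-exact and that the relaxation has a unique solution. Let the initial messages be arbitrary.*

1. *For every $\alpha\in(0,1)$, damped min-sum solves the relaxation. More precisely, let $N=\lceil L^2/(4\alpha(1-\alpha))\rceil$. For every integer $j\ge0$ and every $t\ge N(\lceil8D_0/\delta\rceil+j+1)$,*
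$$\tau^t_e(s)\le(3/4)^j\delta\quad(s\in S_e),\qquad\tau_e^t(v)\ge\big(1-(3/4)^j\big)\delta\quad(v\notin S_e).$$
2. *If the solution is integral, then the undamped estimates settle on it by time $\lceil D_0/\delta\rceil$.*

*Proof.* In the integral, undamped case, Lemma 5.1 gives $D_{t+1}\le\max(0,D_t-\delta)$. Once $D_t=0$, every message is minimized at the solution. By (1), the solution is then the unique minimizer of each $\tau_a^t$. This proves the second statement.

For the first, fix $t$ with $D:=D_t>0$ and put $\theta=\min(D,\delta/2)$. We claim that

$$D_{t+N}\le D-\theta/4.\tag{5}$$

For a triple $\omega=(a\to e,s,v)$ with $s\in S_e$ and $v\ne s$, define

$$\sigma^r(\omega)=\min\{\theta,\ D-m^{t+r}_{a\to e}(s)+m^{t+r}_{a\to e}(v)\}\ge0.$$

It suffices to show that $\sigma^N(\omega)\ge\theta/4$ for every $\omega$. In both cases below we combine Lemma 5.1 with the concavity of $\min\{\theta,\cdot\}$.

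If $v\notin S_e$, then $\sigma^{r+1}(\omega)\ge(1-\alpha)\sigma^r(\omega)+\alpha\theta$. Since $(1-\alpha)^N\le e^{-L^2/4}<\frac12$, we get $\sigma^N(\omega)\ge\theta/2$.

If $v\in S_e$, let $\omega^-=(e'\to a,\varphi(s),\varphi(v))$. Then

$$\sigma^{r+1}(\omega)\ge(1-\alpha)\sigma^r(\omega)+\alpha\sigma^r(\omega^-).\tag{6}$$

By Theorem 4.1, the orbit of $\omega$ under $\omega\mapsto\omega^-$ is a cycle of length $n=\ell|S_e|\le L$. It visits each message in one direction of the trail $|S_e|$ times. During these visits, the first value runs once through the support, and so does the second. The gaps along the orbit therefore sum to zero.

At time $t$, the quantities $w=D-\text{gap}$ along the orbit thus lie in $[0,2D]$ and have mean $D$. On this interval $\min(\theta,w)\ge\theta w/(2D)$. So the mean of $\sigma^0$ over the orbit is at least $\theta/2$.

Iterating (6) bounds $\sigma^N(\omega)$ from below by a weighted average of $\sigma^0$ over the orbit. The weights are the distribution of a $\mathrm{Binomial}(N,\alpha)$ variable modulo $n$. For $0<|k|\le n/2$,

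$$\big|1-\alpha+\alpha e^{2\pi ik/n}\big|^N=\big(1-4\alpha(1-\alpha)\sin^2(\pi k/n)\big)^{N/2}\le e^{-8N\alpha(1-\alpha)k^2/n^2}\le e^{-2k^2}.$$

By Fourier inversion, each weight is at least $\frac1n\big(1-2\sum_{k\ge1}e^{-2k^2}\big)\ge\frac1{2n}$. Hence $\sigma^N(\omega)\ge\theta/4$, which proves (5).

By (5), each block of $N$ rounds lowers $D_t$ by at least $\delta/8$ until it is at most $\delta/2$. Each later block multiplies it by at most $3/4$. So from time $N(\lceil8D_0/\delta\rceil+j)$ on, we have $D_t\le\varepsilon:=(3/4)^j\delta/2$. This gives $\tau_e^t(s)\le2\varepsilon$ for $s\in S_e$.

From the same time on, a gap $\gamma^t=m^t_{a\to e}(s)-m^t_{a\to e}(v)$ with $s\in S_e$ and $v\notin S_e$ satisfies

$$\gamma^t\le\varepsilon,\qquad\gamma^{t+1}\le(1-\alpha)\gamma^t+\alpha(\varepsilon-\delta).$$

After $N$ or more further rounds, it is at most $\varepsilon-\delta/2$. Adding the two messages on $e$ gives $\tau_e^t(v)\ge\delta-2\varepsilon$. Finally, $\mu_e^*$ is uniform on $S_e$ by Theorem 4.1. □

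We note three points about this theorem.

1. The algorithm uses neither $y$, $\delta$, nor $L$, and any fixed $\alpha\in(0,1)$ works. For binary variables and integer costs, Appendix A gives an explicit pseudo-polynomial time after which $\mu^*$ can be read off exactly.
2. Suppose that $G$ is bipartite and that every potential is a valuated matroid. Then every $\varphi$ is negation and every trail has even length, so Theorem 4.1 excludes fractional edges. In particular, undamped min-sum solves valuated matroid intersection whenever its relaxation has a unique solution.
3. Uniqueness cannot be dropped. Consider maximum matching on $K_{2,3}$, with each unit weight split equally between the ends of its edge. The zero messages are a fixed point, so all edge beliefs are constant, but the uniform marginals are infeasible.

### 5.1. The Converse

Let $\mathcal P$ be a set of potentials. A *$\mathcal P$-model* is a model in which every potential is either a variant of a member of $\mathcal P$ or a function of one variable.

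**Theorem 5.3.** *Let $\mathcal P$ be a set of potentials on finite alphabets, and let $\alpha\in(0,1)$. The following are equivalent:*

1. *Every member of $\mathcal P$ is 2-exact.*
2. *$T$ is nonexpansive on every $\mathcal P$-model.*
3. *On every $\mathcal P$-model whose relaxation has a unique, integral solution, the estimates of undamped min-sum started from zero settle on that solution.*
4. *On every $\mathcal P$-model whose relaxation has a unique solution, min-sum with parameter $\alpha$ started from zero solves the relaxation.*

*Proof.* Lemmas 3.1 and 3.2 and Theorem 5.2 show that 1 implies the other statements. Suppose that $f\in\mathcal P$ is not 2-exact. We construct models with a unique, integral solution that violate 2, 3, and 4.

After adding single-variable terms to $f$, there is a point $p$ of finite cost whose nearest strictly better point $q$ is at distance at least three. Restrict to the box spanned by $p$ and $q$. No point of the box other than $q$ is better than $p$. Add the positive multiple of the distance from $p$ that makes $p$ and $q$ tie, and subtract a constant. We obtain a variant $g$ with $g(p)=g(q)=0$ and $g\ge\delta$ elsewhere, for some $\delta>0$. Number three of the coordinates on which $p$ and $q$ differ $1,2,3$.

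Place copies of $g$ at two *hubs* $a,a'$ and at three nodes $b_1,b_2,b_3$. Join coordinate $i$ of $a$ to coordinate $i$ of $b_i$. Join coordinate $i+1 \pmod 3$ of $b_i$ to the same coordinate of $a'$. Call these six edges the *core*. Attach every unused coordinate to its own leaf with zero potential. The leaves always send zero messages.

Let $I_e$ indicate that the core edge $e$ takes its value in $q$. For parameters $\kappa>0$ and $0<\varepsilon\le\delta/4$, add $(\varepsilon-\kappa)I_e$ at the hub end of $e$ and $\kappa I_e$ at the other end. The objective is the sum of the copies of $g$ plus $\varepsilon\sum_eI_e$. So the relaxation has a unique, integral solution, in which every copy takes the value $p$.

Call $m(p_e)-m(q_e)$ the *bias* of a core message. The substitution at the start of Section 5 removes the $\kappa$ terms from the potentials. After it, the initial messages entering the hubs have bias $\kappa$, and those entering the $b_i$ have bias $-\kappa$.

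Suppose that a copy of $g$ receives biases $c_h$ on its other core edges. Comparing $p$ and $q$ with the remaining points shows that its outgoing bias is

- equal to $\sum c_h$ if $\sum|c_h|\le\delta$;
- at least $\min(\sum c_h,\delta)$ if all $c_h\ge0$;
- at most $\max(\sum c_h,-\delta)$ if all $c_h\le0$.

At a hub, one must first subtract $\varepsilon$ from each input and then subtract $\varepsilon$ from the output. Since $4\varepsilon\le\delta$, we conclude:

$(**)$ If all core biases entering a node are at least $3\varepsilon$, then so are those that it sends under $T$. The same holds for biases that are at most $-3\varepsilon$.

We can now refute each statement.

- *Statement 2.* By the first rule, a hub doubles a small common change in its inputs when these are close to $\varepsilon$.

- *Statement 3.* Take $\kappa=3\varepsilon$. By $(**)$, the undamped biases entering the hubs are at least $3\varepsilon$ at even times and at most $-3\varepsilon$ at odd times. The estimate at each hub alternates between $q$ and $p$ forever.

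- *Statement 4.* While the first rule applies, the messages entering the hubs have a common bias $\xi$, and those entering the $b_i$ have a common bias $\eta$. They start at $(\kappa,-\kappa)$ and evolve by
$$(\xi,\eta)\mapsto(1-\alpha)(\xi,\eta)+\alpha(\eta,\,2\xi-3\varepsilon).$$
The linear part has eigenvalues $1-\alpha\pm\alpha\sqrt2$, and the larger is strictly dominant because $\alpha<1$. Its right and left eigenvectors are $(1,\sqrt2)$ and $(\sqrt2,1)$. The initial vector has positive inner product with the latter. So for $\varepsilon=0$, both coordinates are positive at some time $t_1$ that does not depend on $\kappa$.

  Choose $\kappa$ so small that the first rule applies, with strict inequality, up to time $t_1$. Then choose $\varepsilon$ so small that this remains true and $\xi,\eta\ge3\varepsilon$ at time $t_1$. By $(**)$, all core biases stay at least $3\varepsilon$ from then on. Hence $\tau_e^t(p_e)\ge6\varepsilon$ on the core for all $t\ge t_1$, and the relaxation is not solved. □

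In these models every cover has a unique minimizer, namely the lift of the true one. Outside the 2-exact class, then, even this strong condition on covers does not make min-sum correct.

## 6. Periodic Behavior

We return to the undamped algorithm and show that, for 2-exact potentials, divergence and periodic oscillation are its only failure modes. We use two results about nonexpansive maps $A$ on finite-dimensional normed spaces.

- **Kohlberg [19].** If $A$ is defined on the whole space and is piecewise affine with finitely many pieces, then there are vectors $w,\chi$ with $A(w+r\chi)=w+(r+1)\chi$ for all $r\ge0$.
- **Weller; see [20, Chapter 4].** If the unit ball is a polytope and $A$ maps a compact set into itself, then every orbit in that set converges to a periodic orbit.

**Theorem 6.1.** *Suppose that all potentials are 2-exact and that $\alpha=1$. There is a vector $\chi$ with the following property. For all initial messages, there is an integer $P\ge1$ such that*

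$$m^{t+P}=m^t+P\chi\quad\text{for all large }t.$$

*In particular, the sets of minimizers of the beliefs are eventually periodic.*

*Proof.* By Lemma 3.2, Kohlberg's theorem applies to $T$. Let $B$ be a closed ball around the resulting vector $w$ that contains $m^0$. The maps

$$T_r(u)=T(u+r\chi)-(r+1)\chi$$

are nonexpansive and fix $w$, so they map $B$ into itself.

The pieces of $T$ are cut out by finitely many hyperplanes. Since $B$ is bounded, there is an $r_0$ such that, for $u\in B$ and $r\ge r_0$, the position of $u+r\chi$ relative to each hyperplane does not depend on $r$. On this range $T_r(u)$ is affine in $r$ and bounded, and hence constant. Call its value $\widehat T(u)$.

The sequence $u^t=m^t-t\chi$ satisfies $u^{t+1}=T_t(u^t)$, so it is eventually an orbit of $\widehat T$ in $B$. By Weller's theorem, $u^t-\bar u^t\to0$ for some periodic orbit $\bar u^t$ of $\widehat T$.

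It remains to show that this difference vanishes after finitely many steps. By Lemma 3.2 and continuity, each gap of $\widehat T(u)$ agrees at every $u$ with one of finitely many functions. Each of these is a constant, or a constant plus one gap of $u$. Close to $\bar u^t$, only the functions that give the correct value at $\bar u^t$ can occur.

So for large $t$, every gap of $u^{t+1}-\bar u^{t+1}$ is either zero or a gap of $u^t-\bar u^t$. These gaps therefore take finitely many values. Since they tend to zero, they are eventually zero.

Along each residue class modulo $P$, the beliefs are now affine in $t$ up to constants. Their sets of minimizers are therefore eventually constant on each class. □

### 6.1. Oscillation and Covers

Theorem 6.1 makes no assumption about the relaxation. When the relaxation has a unique solution, covers determine whether the estimates settle.

**Theorem 6.2.** *Suppose that all potentials are 2-exact, that the relaxation has a unique solution, and that $\alpha=1$. Fix any initial messages, and let $k=\operatorname{lcm}(1,\dots,\max_e|X_e|)$. The following are equivalent:*

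1. *The estimates settle.*
2. *The solution of the relaxation is integral.*
3. *No finite cover has an assignment of normalized cost less than $\min F$.*
4. *No $k$-cover has such an assignment.*

*In that case, the estimates settle on the minimizer of $F$.*

*Proof.*

- $(2\Rightarrow1)$ This and the final assertion follow from Theorem 5.2.

- $(2\Rightarrow3\Rightarrow4)$ The value of the relaxation is a lower bound for the normalized cost on every cover.

- $(4\Rightarrow2)$ By Theorem 4.1, some $k$-cover attains the value of the relaxation. Hence $\min F$ equals that value, and uniqueness shows that $\mu^*$ is integral.

- $(1\Rightarrow2)$ Work with the potentials $g_a$, and normalize every message to have minimum zero. Then all messages lie in $[0,D_0]$ on the sets $S_e$.

  Let $\hat z_a$ be the eventual minimizer of $\tau_a^t$. Comparison with a point of $S_a$ gives $\tau_a^t(\hat z_a)\le|\partial a|D_0$. All terms of $\tau_a^t$ are nonnegative, so the numbers $m^t_{e\to a}(\hat z_{a,e})$ are bounded. Note also that the min-marginal of $\tau_a^t$ on $e$ is $m^{t+1}_{a\to e}+m^t_{e\to a}$, up to a constant.

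  We first show that the $\hat z_a$ are consistent. Suppose that $e$ joins $a$ and $b$, and that $s=\hat z_{a,e}$ differs from $v=\hat z_{b,e}$. Let $A_t=m^t_{a\to e}(v)-m^t_{a\to e}(s)$, and define $B_t$ in the same way from $m^t_{b\to e}$. For large $t$,
  $$A_{t+1}+B_t>0\qquad\text{and}\qquad B_{t+1}+A_t<0.$$
  Hence $A_{t+2}>A_t$, and Theorem 6.1 forces $A_t\to\infty$. This contradicts the boundedness of $m^t_{e\to b}(v)$. So the $\hat z_a$ form a single assignment $\hat x$.

  For a function $u$ on $X_e$, write $\langle u\rangle=\mathbb E_{\mu_e^*}u-u(\hat x_e)$. Apply Lemma 3.3 to $\tau_a^t-\tau_a^t(\hat z_a)$, and take expectations under an optimal $\mu_a$. For large $t$ this gives
  $$-g_a(\hat z_a)+\sum_{e\in\partial a}\langle m^t_{e\to a}\rangle\ \ge\ \frac12\sum_{e\in\partial a}\langle m^{t+1}_{a\to e}+m^t_{e\to a}\rangle.$$
  Sum over $a$, and put $K_t=\sum_a\sum_{e\in\partial a}\langle m^t_{a\to e}\rangle$. We obtain
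  $$K_{t+1}\le K_t-2\sum_ag_a(\hat z_a).$$
  The sequence $K_t$ is bounded, because the messages are bounded on $S_e\cup\{\hat x_e\}$. Hence $g_a(\hat z_a)=0$ for all $a$. So $\hat x$ is optimal for the relaxation, and $\mu^*$ is integral. □

For binary variables $k=2$, so 2-covers decide the matter, as they do for positive definiteness in [1]. Under the hypotheses of Theorem 6.2, a failure to settle always comes from a cover that is cheaper than the original problem. The optimal assignments on covers vary from copy to copy only along the closed trails of Theorem 4.1. Damping does not make those assignments available on the original graph, but it makes min-sum report their marginals.

## A. Binary Variables and Integer Costs

Here we bound the constants of Theorem 5.2 in terms of the input.

**Proposition A.1.** *Suppose that all alphabets are $\{0,1\}$, that all potentials are 2-exact, and that their finite values are integers in $[-C,C]$ for an integer $C\ge1$. Suppose that the relaxation has a unique solution, and let $n=|E|$. If min-sum is started from zero with $\alpha=\frac12$, then for all $t\ge700\,n^4C$, each $\mu_e^*$ is uniform on $\{s:\tau_e^t(s)<1/(8n)\}$.*

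*Proof.* The proof of Theorem 5.2 applies to any $y$ and $\delta$ that satisfy (1) with the same sets $S_a$. Write $y_{a,e}(s)=\pm y_es$, with opposite signs at the two ends of $e$. For each $p\in S_a$ and each $z$ of finite cost within distance two of $p$, impose

$$g_a(z)-g_a(p)\ge\delta\cdot\mathbf 1[z\notin S_a].\tag{7}$$

These local conditions imply (1). First, they make $g_a$ constant on $S_a$, since $S_a$ is connected by moves of length at most two. Choose $\lambda_a$ so that this constant is zero. Next, given $z\notin S_a$, let $p$ be a nearest point of $S_a$. The box spanned by $p$ and $z$ meets $S_a$ only at $p$. On this box, $g_a-\frac\delta2\operatorname{dist}(\cdot,p)$ vanishes at $p$ and is nonnegative within distance two of $p$. By 2-exactness it is nonnegative on the whole box. Together with (7), this gives $g_a(z)\ge\delta$.

Each inequality (7) has the form $\pm y_e\pm y_h\ge c+\delta\iota$ or $\pm y_e\ge c+\delta\iota$, where $c$ is an integer with $|c|\le2C$ and $\iota\in\{0,1\}$. We use the standard doubling of such systems. Introduce unknowns $y_e^+$ and $y_e^-$ standing for $y_e$ and $-y_e$. Write each two-variable inequality in both possible ways as a lower bound on a difference of two unknowns. Write each one-variable inequality as $y_e^\pm-y_e^\mp\ge2c+2\delta\iota$.

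A solution of the doubled system gives a solution $y_e=(y_e^+-y_e^-)/2$ of the original one. The doubled system is feasible if and only if its constraint graph, which has $2n$ nodes, has no cycle of positive weight.

A simple cycle has weight $c'+\delta J$, where $c'$ is an integer and $0\le J\le4n$. By (1), the system is feasible for some $\delta>0$. So $c'\le0$ always, and $c'\le-1$ whenever $J>0$. The system is therefore feasible for $\delta=1/(4n)$.

The weights of longest paths give a solution with entries in $[0,2n(4C+1)]$, so $|y_e|\le5nC$. Zero initial messages then have $D_0\le5nC$. Also $L\le2n$, so $N\le4n^2$.

Apply Theorem 5.2 with $j=3$, noting that $(3/4)^3<\frac12$. The threshold $\delta/2=1/(8n)$ separates $S_e$ from its complement for all $t\ge4n^2(160n^2C+4)$, and this number is at most $700\,n^4C$. □
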